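# THE BOUNDED CAPACITY OF SWITCHING IN LINEARIZED, REGULARIZED RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the data selector during reinforcement learning with verifiable rewards (RLVR) allows exponentially many training schedules. We ask how many different models they produce and whether the best schedule can be found. We study small-step training with fixed features under a contraction condition, which holds for logistic RLOO and large-group GRPO with a sufficiently strong logit penalty.

For $m$ selectors, we prove that a single set of $m^{\mathrm{poly}(1/\varepsilon)}$ checkpoints comes within $\varepsilon$ of every schedule's trajectory at all but an $\varepsilon$ fraction of times. The polynomial depends only on the contraction factor. The bound is independent of the horizon, the number of switches, the numbers of parameters and prompts, and the kernel spectrum. The contraction threshold is sharp for RLOO, and the exceptional times cannot be removed.

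Under the same condition, one system of bounded dimension approximates all schedules in time-averaged norm. For reward averaged over the second half of a normalized horizon $T$, a menu of $(\log T)^{O(1)}$ schedules, fixed before seeing the model, contains a near-optimal one. A near-optimal schedule can also be found with $O(\sqrt T)$ kernel products. The constants are very large, so these results are structural rather than practical.

## 1 Introduction

Prompt selection in RLVR can use gradient alignment (Yang et al., 2026) or observed success rates (Baroian and Berger, 2026). Its value depends on the scoring cost and the remaining budget (Luo et al., 2026). Anonymous (2027) reports that the preferred selector changes during training, and that one switch from alignment to cached success rates beats both selectors on the evaluated runs.

That study leaves the general switching problem open. Its local gradient contrast does not predict long-horizon gains, and it notes that repeated transitions may be needed. With $m$ selectors and $N$ decisions there are $m^N$ schedules, each acting on a high-dimensional nonlinear system. We ask what all these schedules can achieve.

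**From switching to bounded capacity.** With fixed features and contractive update maps, a schedule can write only a bounded number of bits into a typical checkpoint, at any fixed resolution. Ordinary forgetting does not explain this. The kernel can have arbitrarily many time scales, and each remembers a different part of the schedule. Indeed, the statement fails at a prescribed deadline.

**Choosing a schedule.** In the same setting, a dynamical summary of bounded size predicts the time-averaged reward of every schedule. Online rules can be matched by a short universal list of fixed schedules. At fixed accuracy, planning needs asymptotically fewer kernel products than one full-batch training run.

Our contributions, under Assumption 1, are: (i) a capacity bound independent of dimension, spectrum and horizon, with a sharp threshold; (ii) a reduced model valid for all schedules simultaneously; and (iii) guarantees for choosing a schedule, including selection costs and a comparison with online rules.

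**Related approaches.** Optimal control gives necessary conditions for data selection (Gu et al., 2025) and has been used to study selection schedules under Gaussian designs (Cui et al., 2026). Ding and Ye (2026) analyze curricula through first-order transfer. Mao et al. (2024) observe empirically that training trajectories occupy low-dimensional sets in prediction space.

The closest mathematical results concern fading-memory systems, whose approximation size depends on the system (Boyd and Chua, 1985), and elliptic equations with finitely many static parameters (Bachmayr and Cohen, 2017). We share the latter's use of a contraction expansion. To our knowledge, no earlier bound is uniform over kernels, nonlinear maps, time-varying controls and horizons.

Our filtering lemma is related to variation inequalities for martingales (Lépingle, 1976). Its proof uses Gaussian tilts as in stochastic localization (Eldan, 2013) and the exponential coupling of Gaver and Lewis (1980). We combine it with information-theoretic chaining (Asadi et al., 2018). The square root in the planning cost comes from classical Krylov approximation (Hochbruck and Lubich, 1997).

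## 2 Setting and Switching Objective

**Policies and selectors.** A finite prompt pool has distribution $Q$. Prompt $x$ has base logit $b_x$ and fixed features $\phi_x$. Parameters $\theta$ change its logit by $f(x)=\langle\phi_x,\theta\rangle$, giving success rate $p=\mathrm{sigmoid}(b_x+f(x))$.

The expected on-policy update on $x$ is $\psi(b_x+f(x))\phi_x$. For RLOO (Ahmadian et al., 2024), $\psi=p(1-p)$. For GRPO (Shao et al., 2024) with large groups and no length normalization, $\psi=\sqrt{p(1-p)}$; see Davis and Recht (2025). As functions of the logit, these have Lipschitz constants $L=1/(6\sqrt3)$ and $L=1/8$.

Selector $a\in\{1,\dots,m\}$, with $m\ge2$, assigns weights $w_a(x)\in[0,w_{\max}]$. A *schedule* is a measurable map $\sigma:[0,T]\to\{1,\dots,m\}$. With penalty $\frac\tau2\mathbb E_Qf^2$, small-step training follows

$$\dot f(t)=K\big(H_{\sigma(t)}(f(t))-f(t)\big),\qquad f(0)=0, \tag{1}$$

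in $L^2(Q)$. Here $(Kg)(x)=\tau\,\mathbb E_{x'\sim Q}[\langle\phi_x,\phi_{x'}\rangle g(x')]$ and $H_a(f)=w_a\psi(b+f)/\tau$. We denote the solution by $f_\sigma$. Our results cover every system (1) with the following property.

**Assumption 1 (Contraction).** *The state space $\mathcal H$ is a finite-dimensional Hilbert space, and $K$ is symmetric positive semidefinite. Each $H_a$ is $\rho$-Lipschitz with $\rho<1$, and $\|H_a(0)\|\le1$.* Write $\kappa=1/(1-\rho)$.

**Examples.** The model above satisfies Assumption 1 with $\rho=w_{\max}L/\tau$ whenever $\tau>w_{\max}L$, if logits are measured in units of 4. Weights may depend on the current policy, provided the resulting maps remain contractions.

The assumption also covers, after rescaling, $\dot f=-KM_{\sigma(t)}(f)$ when each $M_a$ acts prompt by prompt with slopes in $[\mu,\mu']\subset(0,\infty)$. Take $H_a(f)=f-M_a(f)/\mu'$. This includes a penalty $\tau>L$ applied only to selected prompts, and unregularized kernel least squares, when weights are bounded away from zero.

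**Reward and cost.** Let $J:\mathcal H\to[0,1]$ be any 1-Lipschitz reward. Mean success rate is an example in the units above. Given selector costs $c_a\in[0,1]$, define

$$\mathrm{Val}(\sigma)=\frac2T\int_{T/2}^TJ(f_\sigma(t))\,dt-\frac1T\int_0^Tc_{\sigma(t)}\,dt. \tag{2}$$

An *instance* consists of a system, a reward and costs. We write $\|u\|_T^2=T^{-1}\int_0^T\|u(t)\|^2dt$. A trajectory error $e$ in this norm changes the value by at most $\sqrt2e$.

## 3 The Capacity of Switching

**Theorem 1 (Bounded capacity).** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is a set $\mathcal C$ of reachable states with*

$$\log|\mathcal C|\le(2\kappa/\varepsilon)^{C\kappa\log(2\kappa)}\log m,$$

*where $C$ is absolute, such that for every horizon $T$ and every schedule $\sigma$,*

$$\big|\{t\in[0,T]:\operatorname{dist}(f_\sigma(t),\mathcal C)>\varepsilon\}\big|\le\varepsilon T. \tag{3}$$

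**A bounded set of checkpoints serves every target.** The set $\mathcal C$ does not depend on the reward. By (3), $\mathrm{Val}(\sigma)\le\max_{f\in\mathcal C}J(f)+3\varepsilon$ for every $J$, $T$ and $\sigma$. Tailoring a new schedule to each target therefore gains little over choosing among these fixed checkpoints.

**Proof outline.** Equation (1) says that $f_\sigma$ is a linear filter applied to $H_\sigma(f_\sigma)$. Applying $H_\sigma$ to a description of $f_\sigma$ costs $\log m$ nats and shrinks its error by $\rho$. Lemma 1 shows that, at fixed relative accuracy, the filter multiplies description length by only a constant, however many time scales it has. Iterating these two steps proves the theorem (Appendix A).

**Proposition 1 (Both restrictions are needed).**

*(a) For every $\rho>1$ there are $\varepsilon,c>0$ such that the following holds for arbitrarily large $T$. Some RLOO system with three fixed selectors, $\rho$-Lipschitz maps and $\|K\|=1$ requires $\log|\mathcal C|\ge c\log T$ for (3) to hold at horizon $T$.*

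*(b) For every $\rho\in(0,1)$, the same lower bound holds with two selectors if $\mathcal C$ must come within $\varepsilon$ of every final checkpoint $f_\sigma(T)$.*

Thus $\tau=w_{\max}L$ is the threshold for a uniform capacity bound in the RLOO model. Appendix C gives the constructions.

## 4 Predicting and Choosing Schedules

### 4.1 One reduced model predicts every schedule

**Theorem 2 (Reduction).** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is a subspace of dimension at most $D$, with*

$$\log D\le(2\kappa/\varepsilon)^{C\kappa^2\log(2\kappa)}\log m,$$

*and a system $(\widehat K,\widehat H_a)$ on it such that $\|f_\sigma-\widehat f_\sigma\|_T\le\varepsilon$ for all $T$ and $\sigma$. The reduced system satisfies Assumption 1 with the same $\rho$, and $\|\widehat K\|\le\|K\|$.*

### 4.2 A short menu suffices for every instance

We now normalize time by $\|K\|\le1$. Full-batch training with step size of order one then uses order $T$ products with $K$. Each product corresponds to a backward and a forward pass over the pool.

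**Theorem 3 (Universal menus).** *Fix $m$, $\rho<1$ and $\varepsilon\in(0,1)$. There are constants $C,D$ such that, for every $T\ge3$ and every nonempty class $\mathcal S$ of schedules, some menu $\mathcal M\subseteq\mathcal S$ of size at most $C(\log T)^D$ satisfies*

$$\max_{\sigma\in\mathcal M}\mathrm{Val}(\sigma)\ge\sup_{\sigma\in\mathcal S}\mathrm{Val}(\sigma)-\varepsilon$$

*on every instance obeying Assumption 1 with $\|K\|\le1$.*

*Conversely, let $m=2$ and let $\mathcal S$ contain all schedules. For an absolute $c>0$, all $\varepsilon\le c$ and all large $T$, every such menu has at least $c\log T$ members. On some instance, every $\varepsilon$-optimal schedule switches at least $cT$ times.*

Repeated transitions can therefore be essential, although few patterns of transitions need to be tried.

### 4.3 Planning needs fewer kernel products than training

**Theorem 4 (Planning).** *Suppose Assumption 1 holds with $\|K\|\le1$ and $T\ge1$. For any nonempty class $\mathcal S$, an $\varepsilon$-optimal schedule in $\mathcal S$ can be found using at most $C\sqrt T$ products with $K$ and $C$ evaluations of the maps $H_a$ and $J$. The constant $C$ depends only on $m,\rho,\varepsilon$.*

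The theorem counts these queries only. It does not charge linear algebra on the returned vectors or optimization of the reduced model. Its constant is an iterated exponential. Appendix B proves Theorems 2–4, except for the converse in Theorem 3, which is in Appendix C.

### 4.4 Online rules and sampled rollouts

Write $K=\Phi\Phi^*$ with $\|\Phi\|\le1$. Starting from $\theta_0=0$, let $f_s=\Phi\theta_s$ and

$$\theta_{s+1}=\theta_s+\eta\,\Phi^*(H_{\sigma_s}(f_s)-f_s)+\eta\zeta_s.$$

The selector $\sigma_s$ may depend arbitrarily on the past. Given the past and $\sigma_s$, assume that $\zeta_s$ has mean zero and second moment at most $\nu^2(1+\|f_s\|^2)$. Interpolate $f_s$ and $\sigma_s$ as step functions $f^\eta$ and $\sigma$ with step length $\eta$.

**Proposition 2 (Sampled training).** *Under Assumption 1, if $\eta\le1/(8\kappa(1+\nu^2))$, then for every horizon $T=N\eta$,*

$$\mathbb E\|f^\eta-f_\sigma\|_T^2\le4\eta\kappa^3(1+\nu^2).$$

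Take $\mathcal S$ to be the schedules that are constant on each step. Some member of the menu, run with sampled updates, then loses at most $\varepsilon+6\sqrt{\eta\kappa^3(1+\nu^2)}$ in expected value against any online rule for switching among these selectors. This includes rules based on gradient contrasts and temporal confirmation. Appendix D gives the proof.

## 5 Discussion and Limitations

The results separate the number of switches from the number of outcomes. A good schedule may need order $T$ switches, while all schedules together spend most of their time near a bounded set of models.

**Limitations.** Features are fixed and the maps must be contractions. The experiments of Anonymous (2027) use AdamW, hard top-$k$ alignment and no KL penalty, so they lie outside our assumptions. Distances are averages over the pool and do not control individual rare prompts. The value (2) averages over checkpoints.

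We do not claim optimal dependence on $\varepsilon$ or $\kappa$, and the case $\rho=1$ remains open for RLOO. The converse in Theorem 3 uses general instances rather than the logistic example.

## 6 Conclusion

For contractive training with fixed features, switching has bounded capacity at typical checkpoints, uniformly over kernels and horizons. For time-averaged reward, the switching problem admits a model of bounded dimension, a polylogarithmic universal menu, and planning with $O(\sqrt T)$ kernel products.

## A Proof of the Capacity Bound

### A.1 Filters and codes

Define the filter

$$(R_Ku)(t)=\int_0^tKe^{-(t-s)K}u(s)\,ds.$$

On an eigenspace with eigenvalue $\lambda$, its Fourier multiplier is $\lambda/(\lambda+i\omega)$. Extending $u$ by zero and applying Plancherel gives $\|R_Ku\|_T\le\|u\|_T$. If $0<\lambda\le\lambda'\le(1+\delta)\lambda$, then

$$\left|\frac{\lambda}{\lambda+i\omega}-\frac{\lambda'}{\lambda'+i\omega}\right|\le\frac{\delta\lambda|\omega|}{\lambda^2+\omega^2}\le\delta. \tag{4}$$

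Rounding eigenvalues within a factor $1+\delta$ therefore changes $R_K$ by at most $\delta$ in operator norm.

Put $u_\sigma(t)=H_{\sigma(t)}(f_\sigma(t))$. Equation (1) gives $f_\sigma=R_Ku_\sigma$. Since $\|f_\sigma\|_T\le\|u_\sigma\|_T\le1+\rho\|f_\sigma\|_T$, both norms are at most $\kappa$.

**Codes.** A *reference* is a probability measure $p$ on $\mathcal H$ with bounded support. A *code* is a probability kernel $(q_t)_{t\in[0,T]}$, and we write $V_t\sim q_t$. It has *rate* $h$ relative to $p$ and *error* $e$ for a trajectory $f$ if

$$\frac1T\int_0^T\mathrm{KL}(q_t\|p)\,dt\le h,\qquad \frac1T\int_0^T\mathbb E\|V_t-f(t)\|^2dt\le e^2.$$

Applying the same fixed map to a code and its reference does not increase the rate. When independent codes are added or subtracted, their rates add and their errors add. The new reference is the law of the corresponding sum or difference of independent reference variables.

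### A.2 Filtering preserves description length

**Lemma 1.** *Fix $K$, a reference $p$, and numbers $h\ge1$, $r>0$, $\delta\in(0,1]$. There is a reference $p'$ with the following property. For any $T$, let $V_t$ be a code of rate $h$ relative to $p$ with $T^{-1}\int_0^T\mathbb E\|V_t\|^2dt\le r^2$, and let $u(t)=\mathbb EV_t$. Then $R_Ku$ has a code of rate $18h/\delta^5$ relative to $p'$ and error $3\delta r$.*

*Proof.* The case $K=0$ is trivial. Put $\bar h=3h/\delta$ and $\beta=2/\delta^3$. Rescale vectors so that $r^2=2\bar h$.

**Rounding and periodic time.** Round the positive eigenvalues down to powers of $1+\delta$. Denote the distinct results by $\lambda_1<\dots<\lambda_n$ and their eigenprojections by $P_k$.

Embed $[0,T]$ in a circle of length $T+T/\delta$, and set $V_t=0$ on the added arc. On this circle let

$$A_ku(t)=\int_0^\infty\lambda_ke^{-\lambda_ks}u(t-s)\,ds,\qquad y(t)=\sum_kP_kA_ku(t).$$

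On $[0,T]$, periodicity adds to each scalar filter kernel at most $\sum_{j\ge1}\lambda_ke^{-\lambda_kjT/\delta}\le\delta/T$. Together with (4), this gives

$$\|y-R_Ku\|_T\le2\delta r. \tag{5}$$

Let $t$ be uniform on the circle. Write $\overline{\mathbb E}=(1+1/\delta)\mathbb E$, which integrates time against $dt/T$. Let $\bar p$ be the equal mixture of $p$ and the point mass at zero. Then

$$\overline{\mathbb E}\,\mathrm{KL}(q_t\|\bar p)\le h+\frac{2\log2}{\delta}\le\bar h,\qquad \overline{\mathbb E}\|V_t\|^2\le2\bar h. \tag{6}$$

**Tracking one eigenspace.** For $s\in[0,1]$, define

$$\Psi_{k,s}(G)=\log\int\exp\Big(\langle v,G\rangle-\tfrac12\sum_{l<k}\|P_lv\|^2-\tfrac s2\|P_kv\|^2\Big)\,\bar p(dv).$$

Given a starting state $G$ and a target $z$ in the range of $P_k$, a *tracker* solves

$$dg_s=\beta(z-\widehat z_s)\,ds+dB_s,\qquad \widehat z_s=P_k\nabla\Psi_{k,s}(G+g_s),\qquad g_0=0.$$

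Here $B$ is standard Brownian motion in that range. Because $\bar p$ has bounded support, the drift is bounded and Lipschitz, so there is a unique strong solution. Set

$$\mathcal E_k(G,z)=\mathbb E\int_0^1\|z-\widehat z_s\|^2ds.$$

By Jensen's inequality, the tracker's *output* $\int_0^1\widehat z_s\,ds$ has mean squared error at most $\mathcal E_k(G,z)$. By Girsanov's theorem, the path $g$ has relative entropy $\beta^2\mathcal E_k(G,z)/2$ with respect to Wiener measure.

The function $e^{\Psi_{k,s}}$ solves the backward heat equation in the range of $P_k$. Itô's formula thus gives $d\Psi_{k,s}(G+g_s)=\langle\widehat z_s,dg_s\rangle-\frac12\|\widehat z_s\|^2ds$. Consequently,

$$\beta\,\mathcal E_k(G,z)\le\mathbb E\big[\langle z,g_1\rangle-\Psi_{k,1}(G+g_1)+\Psi_{k,0}(G)\big]. \tag{7}$$

**Coupling the time scales.** Take $X_n\sim\mathrm{Exp}(\lambda_n)$. For $2\le k\le n$, let $Y_k$ equal zero with probability $\lambda_{k-1}/\lambda_k$ and otherwise have law $\mathrm{Exp}(\lambda_{k-1})$. These variables and $t$ are independent.

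Set $X_{k-1}=X_k+Y_k$. Multiplying Laplace transforms shows that $X_k\sim\mathrm{Exp}(\lambda_k)$ for every $k$. Define $t_k=t+X_k$ on the circle. Then $t_1$ is uniform and independent of $(Y_2,\dots,Y_n,X_n)$. Hence

$$(t_1,\dots,t_k)\text{ is independent of }(Y_{k+1},\dots,Y_n,X_n). \tag{8}$$

Given $t$, draw $V\sim q_t$ independently of everything else.

Starting from $G_0=0$, run a tracker $g^k$ from $G_{k-1}$ with target $z_k=P_kA_ku(t_k)$, and put $G_k=G_{k-1}+g^k_1$. Each tracker uses fresh Brownian noise.

The vector $g^k_1$ depends only on $t_1,\dots,t_k$ and this noise. Since $t=t_k-X_k$, (8) shows that the conditional mean of $V$ given these variables is $A_ku(t_k)$. Therefore $\mathbb E\langle z_k,g^k_1\rangle=\mathbb E\langle V,g^k_1\rangle$.

Now sum (7). The potentials telescope because $\Psi_{k,1}=\Psi_{k+1,0}$ and $\Psi_{1,0}(0)=0$. We obtain

$$\beta\sum_k\overline{\mathbb E}\,\mathcal E_k(G_{k-1},z_k)\le\overline{\mathbb E}\big[\langle V,G_n\rangle-\Psi_{n,1}(G_n)\big]\le2\bar h. \tag{9}$$

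For the last step, condition on $(t,G_n)$, so that $V$ has law $q_t$. Apply the Donsker–Varadhan inequality $\mathbb E_qF\le\mathrm{KL}(q\|\bar p)+\log\mathbb E_{\bar p}e^F$ to the exponent defining $\Psi_{n,1}$, and use (6).

**Returning to a common time.** The targets $z_k$ refer to different times. To describe $y(t)$, run a second tracker from each $G_{k-1}$, with fresh noise and target $z'_k=P_kA_ku(t)$. These trackers do not affect later states.

For $k\ge2$, condition on $t_1,\dots,t_{k-1}$ and the noise determining $G_{k-1}$. We have

$$t=t_{k-1}-X_{k-1},\qquad t_k=t_{k-1}-Y_k.$$

By (8), the conditioning changes neither the law of $X_{k-1}$ nor that of $Y_k$. The law of $Y_k$ is at least $1-\lambda_{k-1}/\lambda_k\ge\delta/2$ times the law of $X_{k-1}$. Since $\mathcal E_k\ge0$,

$$\overline{\mathbb E}\,\mathcal E_k(G_{k-1},z'_k)\le\frac2\delta\,\overline{\mathbb E}\,\mathcal E_k(G_{k-1},z_k). \tag{10}$$

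This also holds for $k=1$, because $G_0=0$ and both $t$ and $t_1$ are uniform.

**The new code.** Let $V'$ be the sum of the outputs of the second trackers. It is a bounded function of the $2n$ tracker paths. That function depends only on $K,p,h,r,\delta$. Let $p'$ be its law when the paths are independent standard Brownian motions, and let $q'_t$ be the actual law of $V'$ given $t$.

The eigenspaces are orthogonal, so (9) and (10) give

$$\overline{\mathbb E}\|V'-y(t)\|^2\le\frac{4\bar h}{\delta\beta}=\delta^2r^2.$$

For the rate, apply the chain rule to the $2n$ paths given $(t,t_1,\dots,t_n)$. Convexity of relative entropy and data processing then give

$$\overline{\mathbb E}\,\mathrm{KL}(q'_t\|p')\le\frac{\beta^2}{2}\Big(1+\frac2\delta\Big)\frac{2\bar h}{\beta}\le\frac{18h}{\delta^5}.$$

Restricting both integrals to $[0,T]$ and adding (5) proves the lemma. □

### A.3 Proof of Theorem 1

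**Refining a code.** Set

$$\gamma=\frac{1+\rho}{2},\qquad e_j=\kappa\gamma^j,\qquad A=144(24\kappa)^5,\qquad h_j=A^j\log(2m).$$

We claim that there is a reference $p_j$, independent of $T$ and $\sigma$, relative to which every $f_\sigma$ has a code $F_j$ of rate $h_j$ and error $e_j$. For $j=0$, use the zero code.

Suppose the claim holds up to $j$. Take $F_0,\dots,F_j$ independent given $t$, and put $U_i=H_{\sigma(t)}(F_i)$. This code has error $\rho e_i$ for $u_\sigma$. Its rate is at most $h_i+\log m\le2h_i$, relative to the law of $H_a(F)$ with $a$ uniform and $F\sim p_i$ independent.

Let $Z_0=U_0$ and $Z_i=U_i-U_{i-1}$. Each $Z_i$ has rate $4h_i$ relative to a reference independent of $T$ and $\sigma$. Its root mean square size is at most $2e_i$. For $i\ge1$ this follows from $\rho(e_i+e_{i-1})\le2e_i$, and for $i=0$ from $\|H_a(0)\|\le1$.

Apply Lemma 1 to $Z_i$ with $r=2e_i$ and $\delta_i=(\gamma/2)^{j-i}/(24\kappa)$. This codes $R_K\mathbb EZ_i$ with error $2^{-(j-i)}e_j/(4\kappa)$. Also,

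$$\Big\|f_\sigma-\sum_{i\le j}R_K\mathbb EZ_i\Big\|_T\le\|u_\sigma-\mathbb EU_j\|_T\le\rho e_j.$$

The independent sum of the new codes therefore has error $(\rho+1/(2\kappa))e_j=e_{j+1}$ for $f_\sigma$. Since $\gamma\ge1/2$, its rate is at most

$$\sum_{i\le j}\frac{72h_i}{\delta_i^5}\le72(24\kappa)^5h_j\sum_{l\ge0}(1024/A)^l\le h_{j+1}.$$

This proves the claim.

**From a reference to checkpoints.** Choose the least $j$ with $e_j\le\varepsilon^{3/2}/4$. Then $j\le1+2\kappa\log(4\kappa/\varepsilon^{3/2})$. By Markov's inequality, outside an $\varepsilon$ fraction of times,

$$\mathrm{KL}(q_t\|p_j)\le2h_j/\varepsilon,\qquad \mathbb E\|F_j-f_\sigma(t)\|^2\le\varepsilon^2/8.$$

At such a time, the closed ball $S$ of radius $\varepsilon/2$ about $f_\sigma(t)$ has $q_t(S)\ge1/2$. Binary data processing gives $q_t(S)\log(1/p_j(S))\le\mathrm{KL}(q_t\|p_j)+\log2$. Hence $p_j(S)\ge\frac14e^{-4h_j/\varepsilon}$.

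Call a reachable state *heavy* if its ball has at least this mass. Let $\mathcal C$ be a maximal set of heavy states at pairwise distances greater than $\varepsilon$. Their balls are disjoint, so $|\mathcal C|\le4e^{4h_j/\varepsilon}$. Every heavy state lies within $\varepsilon$ of $\mathcal C$, which gives (3). Substituting the bound on $j$ gives the stated size. □

## B Reduced Models, Menus and Planning

### B.1 Reduction to bounded maps

We use the following case of the theorem of Benedek et al. (1962). Suppose convolution with an integrable operator-valued kernel $k$ has norm at most 1 on $L^2(\mathbb R;\mathcal H)$, and $\|k'(t)\|\le t^{-2}$ for $t\ne0$. Then its norm on $L^4(\mathbb R;\mathcal H)$ is at most an absolute constant $C_4$. This applies to $R_K$, since $\lambda^2e^{-\lambda t}\le t^{-2}$ for $t>0$.

Let $u^0=0$ and $u^{j+1}=H_\sigma(R_Ku^j)$. Then $\|u_\sigma-u^j\|_T\le\kappa\rho^j$, and the time-averaged $L^4$ norm of $u^j$ is at most $(1+C_4)^j$. Since $(x-B)_+\le x^2/B$,

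$$\big\|(\|u_\sigma\|-B)_+\big\|_T\le\kappa\rho^j+(1+C_4)^{2j}/B.$$

Compose each $H_a$ with projection onto the ball of radius $B$. The maps remain $\rho$-Lipschitz, and by contraction each trajectory changes by at most $\kappa$ times the last bound. Taking $j=\lceil\kappa\log(2\kappa^2/\varepsilon)\rceil$ and a suitable $B=(2\kappa/\varepsilon)^{O(\kappa)}$ makes this change at most $\varepsilon$.

Now divide states, rewards and costs by $B$. It suffices to prove the upper bounds of Theorems 2–4 at accuracy of order $\varepsilon/B$ for **maps with values in the unit ball**. We assume this for the rest of Appendix B.

### B.2 Proof of Theorem 2

**Lemma 2.** *Let $K$ be positive semidefinite, let $\mathcal V$ be a subspace of dimension $d$, and let $\delta\in(0,1]$. There are $\widehat K\succeq0$ with $\|\widehat K\|\le\|K\|$ and a $\widehat K$-invariant subspace $\mathcal W\supseteq\mathcal V$ of dimension at most $3d^2/\delta^2$ such that*

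$$\|(R_K-R_{\widehat K})v\|_T\le2\delta\|v\|_T$$

*for every $T$ and every $\mathcal V$-valued $v$.*

*Proof.* Let $\Pi$ project onto $\mathcal V$. Give a set $I$ of eigenvalues the mass $\mu(I)=\operatorname{tr}(\Pi P_I)$, where $P_I$ is its spectral projection. The total mass is $d$, and $\|P_Iv\|^2\le\mu(I)\|v\|^2$ on the complexification of $\mathcal V$.

Scan the distinct eigenvalues in increasing order. Extend the current group until the next eigenvalue would raise its mass above $\delta^2$. Make that eigenvalue a singleton group and restart. This produces at most $2d/\delta^2+1$ groups, each a singleton or of mass at most $\delta^2$.

Define $\widehat K$ by replacing each eigenvalue with the smallest in its group, and put $\mathcal W=\sum_IP_I\mathcal V$. For $\omega\ne0$, the curve $\lambda\mapsto\lambda/(\lambda+i\omega)$ on $[0,\infty)$ has length $\pi/2$. Its oscillations $o_I$ on the groups therefore sum to at most $\pi/2$, and they vanish on singletons. On $\mathcal V$, the squared multiplier error is at most $\sum_Io_I^2\mu(I)\le(\pi\delta/2)^2$. Plancherel finishes the proof. □

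**Error of the reduced system.** Given such a pair $(\widehat K,\mathcal W)$, use the maps $\widehat H_a=\Pi H_a$ on $\mathcal W$. Suppose $\|(I-\Pi)u_\sigma\|_T\le e$ and the filters differ by at most $e'$ on $\mathcal V$-valued inputs. Decompose

$$f_\sigma-\widehat f_\sigma=R_K(I-\Pi)u_\sigma+(R_K-R_{\widehat K})\Pi u_\sigma+R_{\widehat K}\Pi\big(H_\sigma(f_\sigma)-H_\sigma(\widehat f_\sigma)\big).$$

It follows that

$$\|f_\sigma-\widehat f_\sigma\|_T\le\kappa(e+e'). \tag{11}$$

Apply Theorem 1 at accuracy $\delta^2$, and let $\mathcal V$ be the span of the vectors $H_a(f)$ with $f\in\mathcal C$. Its dimension is at most $m|\mathcal C|$. By (3), $\|(I-\Pi)u_\sigma\|_T^2\le\delta^4+\delta^2$.

Lemma 2 and (11) give error at most $4\kappa\delta$. Taking $\delta$ of order $\varepsilon/(\kappa B)$ and undoing the scaling proves Theorem 2. □

### B.3 The upper bound in Theorem 3

**Comparing reduced instances.** In an eigenbasis of $\widehat K$, every reduced trajectory stays in the cube $[-1,1]^d$. Each coordinate is an integral of inputs in $[-1,1]$ against a nonnegative kernel of mass at most one.

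Call two reduced instances of the same dimension *$\delta$-close* if both conditions hold:

- Corresponding eigenvalues are within a factor $1+\delta$, or are both at most $\delta/T$.
- Their maps and rewards differ by at most $\delta$ on the cube, and their costs differ by at most $\delta$.

Their filters then differ by at most $\delta$. This follows from (4) in the first eigenvalue case. In the second, the scalar kernels differ by at most $\delta/T$. By contraction, trajectories differ by at most $2\kappa\delta$. The values of any schedule therefore differ by at most $2\sqrt2\kappa\delta+2\delta\le5\kappa\delta$.

**Counting classes.** Reduce every instance at accuracy $\delta$, to dimension at most $D=D(m,\rho,\delta)$. Each eigenvalue lies in one of $O_\delta(\log T)$ bins. By the Arzelà–Ascoli theorem, the maps, rewards and costs form a totally bounded family on the cube, independently of $T$.

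The reduced instances thus split into at most $C(\log T)^D$ classes of mutually $\delta$-close instances. For each class, choose a representative and a schedule in $\mathcal S$ that is $\delta$-optimal for it. On any original instance in that class, this schedule loses at most

$$2(\sqrt2\delta+5\kappa\delta)+\delta\le14\kappa\delta.$$

Choosing $\delta$ small enough proves the bound. □

### B.4 Proof of Theorem 4

**Reducing a known subspace.** Given $\mathcal V$, put $n=\lceil\sqrt T\log(11/\delta)\rceil$. Let $K'$ be the compression of $K$ to $\sum_{i\le n}K^i\mathcal V$. It can be computed with $(n+1)\dim\mathcal V$ products. Polynomials of degree at most $n$ in $K$ and $K'$ agree on $\mathcal V$.

Let $\mathsf T_n$ be the Chebyshev polynomial and let $\operatorname{Re}z=1/T$. The function

$$\frac z{\lambda+z}\left(1-\frac{\mathsf T_n(1-2\lambda)}{\mathsf T_n(1+2z)}\right)$$

is a polynomial in $\lambda$ of degree less than $n$. On $[0,1]$, it differs from $z/(\lambda+z)$ by at most

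$$\frac1{|\mathsf T_n(1+2z)|}\le\frac1{\mathsf T_n(1+2/T)}\le2e^{-n/\sqrt T}.$$

The first inequality holds because all zeros of $\mathsf T_n$ are real. The multipliers $K(K+z)^{-1}$ and $K'(K'+z)^{-1}$ thus differ by at most $4e^{-n/\sqrt T}$ on $\mathcal V$.

Plancherel with weight $e^{-t/T}$ bounds the filter error on $[0,T]$ by $4e^{1-n/\sqrt T}\le\delta$. Applying Lemma 2 to the known matrix $K'$ yields $(\widehat K,\mathcal W)$ with total filter error at most $3\delta$.

**Finding the subspace.** Start with $\mathcal V_0=\{0\}$. Given $\mathcal V_j$, construct $(\widehat K_j,\mathcal W_j)$ as above. Let $\mathcal V_{j+1}$ be the span of all $H_a(y)$, where $y$ ranges over a $\delta$-net of the cube in $\mathcal W_j$.

Write $\Pi_j$ for the projection onto $\mathcal V_j$ and $e_j=\sup_\sigma\|(I-\Pi_j)u_\sigma\|_T$. The trajectory $R_{\widehat K_j}\Pi_ju_\sigma$ stays in that cube and lies within $e_j+3\delta$ of $f_\sigma$. Hence

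$$e_0\le1,\qquad e_{j+1}\le\rho(e_j+4\delta).$$

After $\lceil\kappa\log(1/\delta)\rceil$ rounds, $e_j\le5\kappa\delta$. By (11), the resulting reduced system has error at most $8\kappa^2\delta$ on every schedule.

Tabulate its maps and reward on a $\delta$-net of its cube. Any reduced instance with the same kernel and costs that agrees with this table is $2\delta$-close to it. Choose one and return a $\delta$-optimal schedule for it in $\mathcal S$. By Appendix B.3, the total loss is $O(\kappa^2\delta)$.

The dimensions of $\mathcal V_j$ and $\mathcal W_j$, and all net sizes, are bounded in terms of $m,\rho,\delta$. This gives the stated query counts. □

## C Counterexamples

### C.1 Proof of Proposition 1

We use the original logit units, which changes $\varepsilon$ only by a constant factor.

**A prompt that stores one bit.** Let $\psi=p(1-p)$, and choose $z_*$ with $\psi'(z_*)=L$. Fix $\xi\in(0,1/5]$ with $(1+\xi)^2\le\rho$. For a small $\zeta\in(0,\xi]$, set

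$$\tau=\frac L{1+\zeta},\qquad z_0=\frac{\psi(z_*)}{\tau},\qquad b=z_*-z_0.$$

A prompt with weight $w\in\{1-\xi,1,1+\xi\}$ and kernel eigenvalue $\lambda$ evolves by

$$\dot z=\lambda g_w(z),\qquad g_w(z)=w\psi(b+z)/\tau-z.$$

It stays in $I=[0,1/L]$, where $|g_w|\le1/L$. The corresponding maps have Lipschitz constant at most $(1+\xi)(1+\zeta)\le\rho$.

We have $g_1(z_0)=0$ and $g_1'\le\zeta$, with equality at $z_0$. Choose $d>0$ so that $[z_0-d,z_0+d]\subset I$ and $g_1(z)(z-z_0)>0$ for $0<|z-z_0|\le d$. On $I$, it follows that $g_1\ge-\zeta/L$ below $z_0+d$ and $g_1\le\zeta/L$ above $z_0-d$.

The function $\psi(b+z)/\tau$ is bounded away from zero on $I$, uniformly in $\zeta$. For small $\zeta$, therefore, $g_{1+\xi}>0$ on $[0,z_0+d]$ and $g_{1-\xi}<0$ on $[z_0-d,1/L]$.

By compactness there is $t_0$ such that weight $1+\xi$, applied for time $t_0/\lambda$, leaves $z\ge z_0+d$ from any start in $I$. Weight $1-\xi$ similarly leaves $z\le z_0-d$. Weight 1 preserves each of the regions $z\ge z_0+d/2$ and $z\le z_0-d/2$.

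**Writing many bits.** Take $n$ pairs of equally likely prompts with orthogonal features. Scale the features so that pair $i$ has eigenvalue $\lambda_i=M^{i-n}$, where $M\ge\max\{2,4t_0/(Ld)\}$. Selector 1 gives every pair the weights $(1+\xi,1-\xi)$, selector 2 reverses them, and selector 3 is uniform.

For $i=1,\dots,n$ in order, write bit $i$ by running selector 1 or 2 for time $t_0/\lambda_i$. Later writes move each coordinate of pair $i$ by at most $2t_0/(LM)\le d/2$. Then use selector 3 until $T=4t_0/\lambda_1$. All bits are held throughout $[T/2,T]$.

Greedy packing and Hoeffding's inequality give at least $e^{n/8}$ bit strings at pairwise Hamming distance at least $n/4$. Their held states are at least $d/2$ apart in $L^2(Q)$. For $\varepsilon<\min\{d/4,1/2\}$, each string needs its own member of $\mathcal C$. Since $\log T=O(n)$, part (a) follows.

**A prescribed deadline.** For $\rho\in(0,1)$, take $b=0$, weights $1\pm1/2$ and $\tau=3L/(2\rho)$. The two functions $g_w$ are strictly decreasing, with distinct zeros $z_-<z_+$. Use their midpoint as $z_0$ and put $d=(z_+-z_-)/4$. The same writing procedure works. Taking $T$ to be the end of the last write proves part (b). □

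### C.2 The converse in Theorem 3

Identify the two selectors with $\pm1$ and give them zero cost. On $\mathbb R^2$, take

$$K=\operatorname{diag}(\lambda,\lambda/2),\qquad H_\pm=\pm\frac{(1,1)}{\sqrt2},\qquad J(f)=\min\Big\{1,\frac{|f_1-f_2|}{\sqrt2}\Big\}.$$

Then $J(f_\sigma(t))=|S_\lambda\sigma(t)|/2$, where $S_\lambda$ has multiplier

$$\frac{i\lambda\omega}{(\lambda+i\omega)(\lambda+2i\omega)}.$$

A square wave with half-period $1/\lambda$ produces a response that converges to a nonzero periodic function. By time scaling, there are absolute $c_0,C_0>0$ such that its value is at least $c_0$ whenever $\lambda T\ge C_0$.

**Menu size.** The multiplier has modulus at most $\min\{|\omega|/\lambda,\lambda/|\omega|\}$. Its squared moduli over dyadic $\lambda$ sum to at most 3. Plancherel therefore gives $\sum_\lambda\mathrm{Val}_\lambda(\sigma)^2\le3/2$ for every schedule.

A schedule can thus reach value $c_0/2$ on at most $6/c_0^2$ dyadic instances. There are $\Omega(\log T)$ dyadic values in $[C_0/T,1]$, which proves the menu bound.

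**Number of switches.** The response of $S_1$ to a unit step is $e^{-t/2}-e^{-t}$, which has integral 1. A schedule with $k$ switches is a sum of $k+1$ steps of height at most 2. Its value at $\lambda=1$ is therefore at most $2(k+1)/T$. Reaching $c_0/2$ requires $k=\Omega(T)$. □

## D Sampled Updates

We prove Proposition 2. Let $\theta(t)$ be the parameter flow along the realized schedule, so that $f_\sigma=\Phi\theta$. The map $M_a(f)=f-H_a(f)$ is 2-Lipschitz and satisfies $\langle f-g,M_a(f)-M_a(g)\rangle\ge\|f-g\|^2/\kappa$.

Put $\Delta_s=\theta_s-\theta(s\eta)$ and $e=f^\eta-f_\sigma$. Then

$$\Delta_{s+1}=\Delta_s-\Phi^*\int_{s\eta}^{(s+1)\eta}\big(M_{\sigma_s}(f_s)-M_{\sigma_s}(f_\sigma(t))\big)dt+\eta\zeta_s.$$

The integral is determined before $\zeta_s$ is drawn, and $\Phi\Delta_s=e(t)+f_\sigma(t)-f_\sigma(s\eta)$. Expanding the square bounds the conditional mean of $\|\Delta_{s+1}\|^2-\|\Delta_s\|^2$ by

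$$\int_{s\eta}^{(s+1)\eta}\Big[\Big(4\eta-\frac2\kappa\Big)\|e\|^2+4\|e\|\,\|f_\sigma(t)-f_\sigma(s\eta)\|\Big]dt+\eta^2\nu^2(1+\|f_s\|^2).$$

Since $\|\dot f_\sigma\|_T\le2\kappa$, the within-step displacement has $\|\cdot\|_T$ norm at most $2\eta\kappa$. Also, $1+\|f^\eta\|_T^2\le3\kappa^2+2\|e\|_T^2$. Summing over $s$ and dividing by $T$ gives

$$\frac2\kappa\,\mathbb E\|e\|_T^2\le(4\eta+2\eta\nu^2)\,\mathbb E\|e\|_T^2+8\eta\kappa\,\mathbb E\|e\|_T+3\eta\nu^2\kappa^2.$$

The step-size condition makes the first coefficient on the right at most $1/(2\kappa)$. Using $8\eta\kappa x\le x^2/(2\kappa)+32\eta^2\kappa^3$, we conclude that

$$\mathbb E\|e\|_T^2\le32\eta^2\kappa^4+3\eta\nu^2\kappa^3\le4\eta\kappa^3(1+\nu^2).\qquad\square$$
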